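# Sharp contraction rates for Bayesian stacking using a Gibbs posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecast hubs combine many probabilistic forecasts after seeing few observations. The stacked Gibbs posterior of Wadsworth and Niemi is a distribution for the weights of such a combination, built from the continuous ranked probability score. They proved its consistency for a fixed number of fixed forecasts and i.i.d. data. We determine its worst-case excess risk, up to universal constants, for every sample size $n$, number of forecasts $C$, learning rate $\eta$ and symmetric Dirichlet prior. Only first moments are assumed. We also find the best rate over all priors and a Dirichlet prior that attains it. With $C$ and $\eta$ fixed, the rate is $1/n$, $(\log\log n)/n$ or $(\log n)/n$ according as the Dirichlet parameter is above, at or below $(C-2)/(C-1)$. For dependent data, time-varying forecasts and discounted scores, we give a finite-sample bound and a necessary and sufficient condition for uniform consistency.

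**Keywords:** Linear pooling · Gibbs posterior · Dirichlet prior · Contraction rates

## 1 Introduction

When several teams forecast the same quantity, their forecasts are often merged into a weighted mixture, with weights chosen to optimize a proper scoring rule (Geweke and Amisano, 2011; Yao et al., 2018). Wadsworth and Niemi (2025) proposed a Gibbs posterior for these weights, the stacked Gibbs posterior (SGP), based on the continuous ranked probability score (CRPS). Their theorem 1 shows that the SGP is consistent when the data are i.i.d., the forecasts are fixed and the optimal weights are unique. It gives no rate, and they leave the dynamic case open.

General theory provides upper bounds for Gibbs posteriors in terms of the prior mass near the optimum (Zhang, 2006; Chérief-Abdellatif and Alquier, 2020; Syring and Martin, 2023). For example, Wang and Yang (2026) obtain excess risk of order $(\log n)/n$ for a fixed model and a small learning rate. For the CRPS, Dombry and Zaoui (2024) bound the regret of the empirically optimal pool by order $\sqrt{C\log n/n}$, allowing covariates and assuming sub-Gaussian tails. Online aggregation rules have logarithmic regret on a bounded interval (V'yugin and Trunov, 2019; Dhanuka et al., 2026).

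The closest study of the prior is by Yang and Dunson (2014). In Gaussian regression they use Dirichlet parameters of order $C^{-\gamma}$, $\gamma>1$. For large $C$ they obtain squared error of order $\sqrt{\log C/n}$, the convex aggregation rate of Tsybakov (2003). None of these results identifies the rate of the SGP or says when it fails.

We give matching upper and lower bounds in which the sample size, the number of forecasts, the learning rate and the prior may all vary. The upper bound rests on a change of measure that handles the unbounded density of a sparse Dirichlet prior with no superfluous logarithm.

Section 2 fixes notation for linear pools. Section 3 states the results, first for i.i.d. data and then for dynamic data. Section 4 discusses their scope, and the appendix contains the proofs.

## 2 Probabilistic forecasts and linear pools

Let $P_1,\dots,P_C$, $C\ge2$, be forecasts given as cumulative distribution functions (CDFs). For $\omega=(w_1,\dots,w_C)$ in the simplex $\Omega$, the linear pool is $\bar P_\omega=\sum_c w_cP_c$. A forecast is scored by
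$$\mathrm{CRPS}(P,y)=\int\{P(x)-\mathbf 1(y\le x)\}^2\,dx$$
(Gneiting and Raftery, 2007). For observations $y_1,\dots,y_n$ and a variable $Y$ with CDF $F$, the empirical and population risks are
$$G_n(\omega)=\frac1n\sum_{i=1}^n\mathrm{CRPS}(\bar P_\omega,y_i),\qquad G(\omega)=E\,\mathrm{CRPS}(\bar P_\omega,Y).$$
The corresponding excess risks are $\Delta=G_n-\min_\Omega G_n$ and $\Delta^*=G-\min_\Omega G$. The law $F$ need not be a pool, and minimizers need not be unique.

Let $\mathcal P$ be the class of CDFs with $\int|x|\,dP\le1$. This only fixes the unit of measurement. If first absolute moments are at most $B$, the results hold with $\eta$ replaced by $\eta B$ and the risk bounds multiplied by $B$.

Throughout, $K$ is a universal constant that may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

## 3 Contraction of the stacked Gibbs posterior

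### 3.1 Gibbs posterior and Dirichlet prior

For a prior $\pi$ on $\Omega$ and a learning rate $\eta>0$, the SGP is
$$\pi_n^{(\eta)}(d\omega)\propto e^{-\beta G_n(\omega)}\pi(d\omega),\qquad\beta=\eta n.\tag{1}$$
When $\pi$ is Dirichlet$(\lambda_1,\dots,\lambda_C)$, put
$$a=\min_c\lambda_c,\qquad\Lambda=\sum_c\lambda_c,\qquad\ell=\log(e+1/a),\qquad p=(1-a)_+(C-1).$$
The prior is symmetric if every $\lambda_c$ equals $a$. For $0<\delta\le1$ and $q\in\{2,3\}$, define
$$I(\delta)=\int_0^1\max(r,\delta)^{-p}\,dr,\qquad\Theta_q=\log I\Big(\min\{1,\sqrt{C^q/\beta}\}\Big),$$
$$D_q=\Lambda+\ell\min\{C,(\beta/\ell)^{1/q}\}+\Theta_q.\tag{2}$$
Since $1\le I(\delta)\le\delta^{-C}$,
$$0\le\Theta_q\le\tfrac12C\log_+(\beta/C^q)\le\beta^{1/q}.\tag{3}$$

The first term of (2) measures shrinkage toward the prior mean. The second is the cost of giving real weight to the forecasts that are needed. The third arises because a sparse prior can hold the posterior near a slightly inferior vertex of the simplex.

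### 3.2 Geometry of the continuous ranked probability score

A convex combination of unit vectors in a Hilbert space can be approximated by $k$ of them with error $k^{-1/2}$. For CDFs the error has order $1/k$. We prove this with Carathéodory's theorem, in the spirit of the moment matching of Ghosal and van der Vaart (2001). Here $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

**Proposition 1.** *Let $k\ge1$ be an integer.*

*(i) If $P_1,\dots,P_C\in\mathcal P$ and $\omega\in\Omega$, there is $m\in\Omega$ with $\operatorname{supp}m\subset\operatorname{supp}\omega$, $|\operatorname{supp}m|\le Kk$ and $\|\bar P_m-\bar P_\omega\|\le K/k$.*

*(ii) The class $\mathcal P$ can be covered by at most $e^{Kk}$ balls of radius $K/k$.*

The next proposition controls the spread of the SGP with no assumption on how the data arise.

**Proposition 2.** *For every Dirichlet prior, all $P_1,\dots,P_C\in\mathcal P$ and all real $y_1,\dots,y_n$,*
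$$\log\int e^{\beta\Delta/2}\,d\pi_n^{(\eta)}\le KD_3.$$
*In particular, $\pi_n^{(\eta)}\{\Delta>2(KD_3+x)/\beta\}\le e^{-x}$ for all $x>0$.*

### 3.3 SGP rates for i.i.d. data

**Definition 1.** For i.i.d. data from $F$, the worst-case risk of the SGP is
$$R_n(\pi,\eta)=\sup_{F,P_1,\dots,P_C\in\mathcal P}E\int\Delta^*\,d\pi_n^{(\eta)}.$$
The SGP is *uniformly consistent* if $R_n\to0$ as $n\to\infty$, where $C$, $\pi$ and $\eta$ may depend on $n$.

**Theorem 1.** *For all $n\ge1$, $C\ge2$, $\eta>0$ and every symmetric Dirichlet prior,*
$$R_n(\pi,\eta)\asymp\frac1n+\min\Big\{1,\frac{D_3}{\eta n}\Big\}.\tag{4}$$
*The upper bound holds for every Dirichlet prior. For arbitrary Dirichlet priors, the SGP is uniformly consistent if and only if $\Lambda+\ell=o(\eta n)$.*

Some cases of (4) follow. In the last three rows the constants may depend on the fixed quantities.

| Prior and regime | Order of $R_n$ |
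|---|---|
| $a\ge1$ | $1/n+\min\{1,aC/(\eta n)\}$ |
| $a=1/C$, $\eta=1$, $C\ge n^{1/3}$ | $\min\{1,(\log C/n)^{2/3}\}$ |
| $C,a,\eta$ fixed, $a>(C-2)/(C-1)$ | $1/n$ |
| $C,a,\eta$ fixed, $a=(C-2)/(C-1)$ | $(\log\log n)/n$ |
| $C,a,\eta$ fixed, $a<(C-2)/(C-1)$ | $(\log n)/n$ |

The first row covers both priors used by Wadsworth and Niemi, $a=1$ and $a=50$. The fourth includes the Dirichlet$(\frac12,\frac12,\frac12)$ prior for three forecasts. Dirichlet thresholds also occur in overfitted mixtures (Rousseau and Mengersen, 2011), where they decide whether extra components are emptied.

No other prior on the weights improves on a suitably chosen Dirichlet prior by more than a constant factor.

**Theorem 2.** *For all $n\ge1$, $C\ge2$ and $\eta>0$, with the infimum taken over all probability measures on $\Omega$,*
$$\inf_\pi R_n(\pi,\eta)\asymp\frac1n+\min\bigg\{1,\ \frac C\beta,\ \Big(\frac{\log(e+C/\beta^{1/3})}{\beta}\Big)^{2/3}\bigg\}.$$
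*The symmetric Dirichlet prior with $a=\min\{1,\beta^{1/3}/C\}$ attains this order.*

The theorem of Wadsworth and Niemi concerns the Euclidean distance $d$ between weights. It is recovered as follows, with a rate and without uniqueness.

**Corollary 1.** *Fix $\eta$, and fix $F,P_1,\dots,P_C$ with finite means. Let $\Omega^*$ be the set of minimizers of $G$. If $\pi(\Delta^*<\rho)>0$ for all $\rho>0$, then $E\int d(\omega,\Omega^*)^2\,d\pi_n^{(\eta)}\to0$. For a Dirichlet prior this quantity is $O(1/n)$, $O(\log\log n/n)$ or $O(\log n/n)$ according as $p<1$, $p=1$ or $p>1$.*

### 3.4 SGP consistency for dynamic data

Let $(Y_t)$ be adapted to a filtration $(\mathcal A_t)$, and let $F_t$ be the conditional CDF of $Y_t$ given $\mathcal A_{t-1}$. The forecasts $P_{t,c}$ are $\mathcal A_{t-1}$-measurable, so they may be refitted at each step. We assume only that, for some $\mathcal A_{t-1}$-measurable centres $\mu_t$, almost surely
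$$\int|x-\mu_t|\,dF_t\le1,\qquad\int|x-\mu_t|\,dP_{t,c}\le1\quad\text{for all }t,c.\tag{5}$$

For a discount factor $0<\alpha\le1$, let $N=\sum_{t=1}^n\alpha^{n-t}$ and $\nu_t=\alpha^{n-t}/N$. The dynamic SGP of Wadsworth and Niemi is (1) with
$$\beta=\eta N,\qquad G_n(\omega)=\sum_t\nu_t\,\mathrm{CRPS}(\bar P_{t,\omega},Y_t).$$
We measure it against the moving target
$$G(\omega)=\sum_t\nu_t\,E\{\mathrm{CRPS}(\bar P_{t,\omega},Y_t)\mid\mathcal A_{t-1}\}.$$
Define $\Delta$, $\Delta^*$ and $D_q$ with these choices. Let $R_n^{\rm dyn}$ be the supremum of $E\int\Delta^*\,d\pi_n^{(\eta)}$ over all processes and forecasts satisfying (5).

**Theorem 3.** *For every Dirichlet prior and all $n,C,\eta,\alpha$,*
$$R_n^{\rm dyn}\lesssim\min\bigg\{\sqrt{\frac{\log C}N},\ \frac{C\log(1+N)}N\bigg\}+\min\Big\{1,\frac{D_2}{\eta N}\Big\}.$$
*Along any sequence of these parameters and priors, $R_n^{\rm dyn}\to0$ if and only if*
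$$\log C=o(N)\qquad\text{and}\qquad\Lambda+\ell=o(\eta N).$$

## 4 Discussion

The learning rate does not affect consistency for a fixed problem, but it matters once the number of forecasts grows. Under the flat prior, the SGP is uniformly consistent exactly when $C=o(\eta n)$, and a learning rate of order $C$ gives the rate $1/n$. At a fixed learning rate and with $C\ge n^{1/3}$, no prior has a worst-case rate better than $n^{-2/3}$. A sparse Dirichlet prior nevertheless remains consistent whenever $\log C=o(n)$.

The results have three limitations. First, the upper bounds pass to the posterior mean weights by convexity, but the lower bounds concern the posterior itself. Second, theorem 3 gives an exact consistency criterion, but we do not claim that its rate is sharp. Third, its target is a discounted average of conditional risks up to time $n$. A guarantee for time $n+1$ would need an assumption on how fast forecast skill changes.

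## Appendix: Proofs of the propositions and theorems

We first write both settings in a Hilbert space.

- For fixed forecasts, use $L^2(\mathbb R)$. Let $f_c$, $z$ and $z^*$ be $P_c$, the empirical CDF and $F$, each minus $\mathbf 1_{[0,\infty)}$.
- For dynamic forecasts, use sequences of functions with squared norm $\sum_t\nu_t\int f_t^2$. The $t$th coordinates of $f_c$, $z$ and $z^*$ are $P_{t,c}$, $\mathbf 1_{[Y_t,\infty)}$ and $F_t$, each minus $\mathbf 1_{[\mu_t,\infty)}$.

Put $f_\omega=\sum_cw_cf_c$. Up to terms free of $\omega$, we have $G_n=\|f_\omega-z\|^2$ and $G=\|f_\omega-z^*\|^2$. The identity $\int|P-\mathbf 1_{[\mu,\infty)}|=\int|x-\mu|\,dP$ gives $\|f_c\|\le1$. The scores of two forecasts $P,P'$ differ by at most $2\int|P-P'|$, so $\Delta,\Delta^*\le4$.

We use the offset supremum of Liang et al. (2015),
$$W=\sup_{\omega,\omega'\in\Omega}\big\{4\langle z-z^*,f_\omega-f_{\omega'}\rangle-\|f_\omega-f_{\omega'}\|^2\big\}\le4\|z-z^*\|^2.$$
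If $\omega^*$ minimizes $G$, then
$$\|f_\omega-f_{\omega^*}\|^2\le\Delta^*(\omega)\le\Delta(\omega)+2\langle z-z^*,f_\omega-f_{\omega^*}\rangle.\tag{6}$$
The first inequality holds because $f_{\omega^*}$ is a projection onto a convex set. The second follows by expanding squares. Subtracting the first from twice the second, and then exchanging the roles of $z$ and $z^*$, gives
$$\Delta^*\le2\Delta+W,\qquad\Delta\le2\Delta^*+W.\tag{7}$$
For fixed forecasts and i.i.d. data,
$$EW\le\frac4n\int F(1-F)\le\frac4n.\tag{8}$$

### A.1 Proof of proposition 1

Let $J_j=[2^j-1,2^{j+1}-1)$ for $j\ge0$. By Markov's inequality for $1+|X|$, every $P\in\mathcal P$ gives mass at most $2^{1-j}$ to $[2^j-1,\infty)$. We treat the positive half-line; the negative one is handled in the same way.

(i) For $j\le j_0=\lceil2\log_2k\rceil$, let $n_j=\lceil k2^{-j/4}\rceil$. Choose at most $n_j+1$ points in the closure of $J_j$, including its endpoints, so that each open interval between consecutive points has $\bar P_\omega$-probability at most $2^{1-j}/n_j$. The two half-lines require at most $Kk$ points in all.

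By Carathéodory's theorem, there is $m$ supported on at most $Kk$ elements of $\operatorname{supp}\omega$ such that $\bar P_m$ and $\bar P_\omega$ have the same values and left limits at these points. By monotonicity,
$$\int_{J_j}(\bar P_m-\bar P_\omega)^2\le2^j4^{1-j}n_j^{-2}\le4\cdot2^{-j/2}k^{-2}\qquad(j\le j_0).$$
For $j>j_0$ the integral is at most $4\cdot2^{-j}$. Summing over $j$ proves (i).

(ii) For any probability measure $Q$, the monotone $[0,1]$-valued functions can be covered by $e^{K/\varepsilon}$ balls of radius $\varepsilon$ in $L^2(Q)$ (van der Vaart and Wellner, 1996, theorem 2.7.5). After rescaling, the restrictions of $\mathcal P$ to $J_j$ are covered in $L^2(J_j)$ by $\exp(Kk2^{-j/4})$ balls of radius $2^{-j/4}/k$. One ball suffices for all large $j$. The product of these covers proves (ii). ∎

### A.2 Proof of proposition 2

The quantity to be bounded is a ratio of normalizing constants at two temperatures, as in the localization method of Catoni (2007). We control it by a random shift of the gamma variables that generate the prior.

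**Lemma 1.** *Let $\hat\omega$ minimize $G_n$. Let $m\in\Omega$ have support $S\subset\operatorname{supp}\hat\omega$ of size $s$. Suppose the convex hull of $\{f_c:c\in S\}$ is covered by $\mathcal N$ balls of radius $\varepsilon$. Then for $0<\delta\le1$,*
$$\log\int e^{\beta\Delta/2}\,d\pi_n^{(\eta)}\le K(\Lambda+s\ell)+\log\mathcal N+\log I(\delta)+\beta\rho,$$
*where $\rho=8\delta^2\varepsilon^2+2\|f_m-f_{\hat\omega}\|^2$.*

*Proof.* Let $Z(\beta)=\int e^{-\beta\Delta}d\pi$, so that the integral in the lemma is $Z(\beta/2)/Z(\beta)$. For a nonnegative vector $x$, write $|x|$ for the sum of its coordinates. Let $g$ have independent Gamma$(\lambda_c,1)$ coordinates and joint density $\psi$. Then $g/|g|$ has law $\pi$ and is independent of $|g|$.

Put $M=4\max(\Lambda,1)$ and $\mathcal E=\{1\le|g|\le M\}$. We claim that $\Pr(\mathcal E)\ge\min(\Lambda,1)/20$. For $\Lambda\le1$, the density of $|g|$ is at least $\Lambda e^{-2}/2$ on $[1,2]$. For $\Lambda\ge1$, we have $\Pr(|g|\ge1)\ge e^{-1}$ and $\Pr(|g|>M)\le1/4$.

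Independently of $g$ and of each other, draw $\theta$ uniformly from $[2,3]$ and $\xi$ uniformly from $[-1,1]^S$. Set $h_c=Mm_c(\theta+\delta\xi_c)$ on $S$ and $h_c=0$ elsewhere, so that $M\le|h|\le4M$. We bound
$$T=E\Big[\mathbf 1_{\mathcal E}\exp\Big\{-\beta\Delta\Big(\frac{g+h}{|g+h|}\Big)\Big\}\Big]$$
from both sides.

*Lower bound on $T$.* Let $L(\xi)=\sum_{c\in S}m_c\xi_c(f_c-f_m)$. Then $L(\xi)=2(f_v-f_m)$ for the probability vector $v_c=m_c\{1+(\xi_c-m\cdot\xi)/2\}$. Hence the image of the cube under $L$ is covered by $\mathcal N$ balls of radius $2\varepsilon$.

We now use a pigeonhole step familiar from discrepancy theory. The preimage $A$ of one ball has probability at least $1/\mathcal N$. Fix $\xi^0\in A$. The set $(A-\xi^0)/2$ lies in the cube, and $\|L\|\le2\varepsilon$ on it. Thus
$$\Pr(\|L(\xi)\|\le2\varepsilon)\ge2^{-s}/\mathcal N.$$

On this event, $u=h/|h|$ satisfies
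$$\|f_u-f_m\|=\frac{\delta\|L(\xi)\|}{\theta+\delta\,m\cdot\xi}\le2\delta\varepsilon.$$
Since $\operatorname{supp}u\subset\operatorname{supp}\hat\omega$, both directions $\pm(u-\hat\omega)$ are feasible at $\hat\omega$. The linear term of $G_n$ along them therefore vanishes, and $\Delta(u)=\|f_u-f_{\hat\omega}\|^2\le\rho$.

On $\mathcal E$, the point $(g+h)/|g+h|$ is a mixture of $g/|g|$ and $u$ with weight at most $1/2$ on the former. As $\Delta$ is convex and nonnegative, its value there is at most $\Delta(g/|g|)/2+\rho$. By independence,
$$T\ge\Pr(\mathcal E)\,2^{-s}\mathcal N^{-1}e^{-\beta\rho}Z(\beta/2).\tag{9}$$

*Upper bound on $T$.* By Tonelli's theorem, $T\le Z(\beta)\sup_x r(x)$, where $x$ ranges over positive vectors and
$$r(x)=E_h\Big[\mathbf 1\{x>h,\ |x-h|\ge1\}\frac{\psi(x-h)}{\psi(x)}\Big].$$
With $b=(1-a)_+<1$, the density ratio is at most
$$e^{4M}\prod_{c\in S}\Big(1+\frac{h_c}{x_c-h_c}\Big)^b.$$
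Writing $t_c=x_c/(Mm_c)$, factor $c$ is at most $1+4|t_c-\theta-\delta\xi_c|^{-b}$. If $s=C$, some coordinate has $h_c/(x_c-h_c)\le|h|/|x-h|\le4M$, and we bound that factor by $1+4M$ instead. In all cases,
$$r(x)\le e^{4M}(1+4M)\sum_{S'}E\prod_{c\in S'}\big(1+4|t_c-\theta-\delta\xi_c|^{-b}\big).$$
The sum is over at most $s$ nonempty subsets of $S$, each of size at most $C-1$.

For real $t$,
$$E|t-\delta\xi_c|^{-b}\le\frac2{1-b}\max(|t|,\delta)^{-b}.$$
When $|t|\ge2\delta$, this follows from $|t-\delta\xi_c|\ge|t|/2$. Otherwise the expectation is at most its value at $t=0$, which is $\delta^{-b}/(1-b)$.

Let $\chi(t)=\min\{1,\max(|t|,\delta)\}$. Given $\theta$, the expectation of the product over $S'$ is at most
$$\Big(\frac9{1-b}\Big)^s\prod_{c\in S'}\chi(t_c-\theta)^{-b}\le\Big(\frac9{1-b}\Big)^s\sum_{c\in S'}\chi(t_c-\theta)^{-p},$$
because $b|S'|\le p$. Also $E\chi(t_c-\theta)^{-p}\le1+2I(\delta)\le3I(\delta)$. Therefore
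$$T\le3s^2e^{4M}(1+4M)\{9/\min(a,1)\}^sI(\delta)Z(\beta).$$
Comparing this with (9) proves the lemma. ∎

We now prove proposition 2 ($q=3$) together with its dynamic version ($q=2$):
$$\log\int e^{\beta\Delta/2}\,d\pi_n^{(\eta)}\le KD_q.\tag{10}$$
For every integer $k\ge1$, lemma 1 applies with
$$s\le Kk,\qquad\log\mathcal N\le Kk,\qquad\varepsilon^2+\|f_m-f_{\hat\omega}\|^2\le Kk^{1-q}.$$
For $q=3$ this is proposition 1. For $q=2$ it is Maurey's sampling argument (Pisier, 1981). The average of $k$ vectors $f_c$ drawn independently with probabilities $\omega$ has mean squared distance at most $1/k$ from $f_\omega$. This supplies $m$ with $s\le k$. It also covers the hull of at most $k$ vectors by $\binom{2k-1}k\le4^k$ balls of radius $k^{-1/2}$. In both settings, when $k=C$ we may take $m=\hat\omega$.

Let $x=(\beta/\ell)^{1/q}$.

- If $C\le x$, take $k=C$, $m=\hat\omega$ and $\delta^2=C^q/\beta\le1$. Then $\beta\rho\le KC$, and lemma 1 gives the bound $K(\Lambda+C\ell)+\Theta_q$.
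- If $1\le x<C$, take $k=\lceil x\rceil$ and $\delta=1$. The bound is $K(\Lambda+k\ell+\beta k^{1-q})\lesssim\Lambda+x\ell$.
- If $x<1$, then $\Delta\le4$ gives the bound $2\beta=2\ell x^q\le2\ell x$.

This proves (10). The tail bound follows from Markov's inequality. ∎

### A.3 Proof of the upper bound in theorem 1 and of corollary 1

Jensen's inequality, (7) and (10) give
$$E\int\Delta^*\,d\pi_n^{(\eta)}\le EW+K\min(1,D_q/\beta).\tag{11}$$
With (8), this is the upper bound in (4).

For a general prior, nonnegativity of the relative entropy of $\pi_n^{(\eta)}$ with respect to $\pi$, followed by (7), gives
$$\int\Delta\,d\pi_n^{(\eta)}\le-\beta^{-1}\log Z(\beta)\le2\rho+W-\beta^{-1}\log\pi(\Delta^*<\rho).$$
In the setting of the corollary, rescale so that all CDFs lie in $\mathcal P$. Letting $n\to\infty$ and then $\rho\to0$, (7) and (8) show that $E\int\Delta^*\,d\pi_n^{(\eta)}\to0$.

The set $\Omega^*=\{\omega\in\Omega:f_\omega=f_{\omega^*}\}$ is a polyhedron. By Hoffman (1952), the distance to the solution set of a fixed consistent system of linear inequalities is at most a constant times the size of the violation. With (6), this gives $d(\omega,\Omega^*)^2\le\kappa\Delta^*(\omega)$ on $\Omega$, for some $\kappa$ free of $n$.

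Finally, as $\delta\to0$, $I(\delta)$ is bounded if $p<1$, equals $1+\log(1/\delta)$ if $p=1$, and has order $\delta^{1-p}$ if $p>1$. The three rates follow from (11). ∎

### A.4 Proof of the lower bound in theorem 1

All examples below are supported in $[-1,1]$. Point masses and repeated forecasts are only a convenience. For fixed $F$, the expected excess risk is continuous in the forecasts, so they may be replaced by continuous, linearly independent ones.

First let $P_1$ be the point mass at 0 and all other forecasts the point mass at 1. We call this the *two-point family*. If $F$ has mass $\vartheta$ at 0 and $1-\vartheta$ at 1, then $\Delta^*=(w_1-\vartheta)^2$. The Bayes risk for a uniformly distributed binomial parameter is $1/\{6(n+2)\}$. So for every prior,
$$R_n\gtrsim1/n.\tag{12}$$

When $F$ is a pool, write $B(\varepsilon)=\{\omega:\|\bar P_\omega-F\|\le\varepsilon\}$. The next lemma adapts the prior mass ratio method for posterior lower bounds (Castillo, 2008).

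**Lemma 2.** *Let the forecasts be supported in $[-1,1]$ and let $F$ be a pool of them. Suppose $\pi(B(\varepsilon))\le e^{-A}\pi(B(60\varepsilon))$ with $A\ge1$. Then*
$$R_n\gtrsim\min(\varepsilon^2,A/\beta).$$
*In the dynamic setting, the same lower bound holds for $R_n^{\rm dyn}+1/N$.*

*Proof.* Take i.i.d. data, and set $N=n$ in the static case. Contracting the real line multiplies all squared distances by a common factor. We may therefore replace $\varepsilon^2$ by $\rho=\min\{\varepsilon^2,A/(2\cdot61^2\beta)\}$ while keeping the two sets of weights unchanged.

Suppose $\rho>2/N$. The weighted empirical CDF $\hat F$ satisfies $E\|\hat F-F\|^2\le1/N$, so $\|\hat F-F\|^2\le\rho$ with probability at least $1/2$. The posterior is proportional to $\exp(-\beta\|\bar P_\omega-\hat F\|^2)\pi$. On that event, its mass on the smaller ball is at most $\exp(61^2\beta\rho-A)\le e^{-1/2}$. The risk is therefore at least $(1-e^{-1/2})\rho/2$.

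If $\rho\le2/N$, the dynamic claim is trivial and the static claim follows from (12). ∎

**Step 1: the terms $\Lambda$ and $\ell$.** This step applies to any Dirichlet prior, labelled so that $\lambda_1=a$. Use the two-point family with $Y\equiv0$. Then $\Delta^*=r^2$ for $r=1-w_1$, and the posterior density of $r$ is proportional to $r^{\Lambda-a-1}(1-r)^{a-1}e^{-\beta r^2}$. The derivative of $r^{\Lambda-a}(1-r)^ae^{-\beta r^2}$ integrates to zero, so under the posterior
$$\Lambda/2\le\Lambda-a=\Lambda Er+2\beta E\{r^2(1-r)\}.$$
Hence $Er\ge1/4$ or $Er^2\ge\Lambda/(8\beta)$. The risk is thus at least a constant times $\min(1,\Lambda/\beta)$.

Next take $\vartheta=1/2$. Then $\pi(B(1/4))\le\frac{16}3E_\pi\{w_1(1-w_1)\}\le16a/3$, while $B(15)=\Omega$. If $a\le3/(16e)$, lemma 2 applies with $A\asymp\ell$. Otherwise $\ell\lesssim\Lambda$. We conclude that
$$R_n\gtrsim\min\{1,(\Lambda+\ell)/\beta\},\tag{13}$$
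and the same bound holds for $R_n^{\rm dyn}+1/N$.

**Step 2: a bound for every prior.** Let $J_0=3000>e^8$. We claim that for every prior and every integer $k\ge1$ with $J=\lfloor C/k\rfloor\ge J_0$,
$$R_n\gtrsim\min(k^{-2},k\log J/\beta).\tag{14}$$

Divide the indices into $k$ groups, each of size at least $J$, and select an index $\sigma_i$ from group $i$. Forecast $\sigma_i$ is the point mass at $(i-1)/k$. The other forecasts in group $i$ are the point mass at $(2i-1)/(2k)$. Let $F$ be the average of the selected forecasts.

Let $e_i$ be the total weight of the first $i$ groups minus $i/k$, with $e_0=0$. Put $o_i=e_{i-1}+w_{\sigma_i}-1/k$. Then
$$\|\bar P_\omega-F\|^2=\frac1{2k}\sum_{i=1}^k(o_i^2+e_i^2),\qquad e_{i-1}-1/k\le o_i\le e_i.$$
The set $H=\{\omega:\sum_ie_i^2\le1/k\}$ does not depend on $\sigma$. Since $o_i^2\le2e_{i-1}^2+2k^{-2}+e_i^2$, we have $H\subset B(2/k)$.

If $\omega\in B(1/(6k))$, then $\omega\in H$ and $\sum_i(w_{\sigma_i}-1/k)^2\le1/(9k)$. So at least $k/2$ of the selected weights are at least $1/(2k)$.

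Now fix $\omega$ and select the $\sigma_i$ independently and uniformly. At most $2k$ coordinates of $\omega$ are at least $1/(2k)$. The number $X$ of these that are selected is a sum of independent indicators, and $EX\le2k/J$. Hence
$$\Pr(X\ge k/2)\le J^{-k/2}EJ^X\le J^{-k/2}e^{2k}\le J^{-k/4}.$$
Integrating over $H$ shows that some $\sigma$ has $\pi(B(1/(6k)))\le J^{-k/4}\pi(B(2/k))$. Lemma 2 gives (14).

**Step 3: the middle term of $D_3$.** From now on the prior is symmetric. Put $x=\min\{C,(\beta/\ell)^{1/3}\}$. We show that
$$R_n\gtrsim\min(1,x\ell/\beta).\tag{15}$$
Let $a_0\le1/J_0$ be a sufficiently small universal constant. If $a>a_0$ or $x<9$, then (15) follows from (13). Otherwise let $k$ be the largest multiple of 8 not exceeding $x-1$. Then $k\asymp x$, $k<C$ and $k\ell/\beta\le k^{-2}$. If $\Lambda\ge k$, then $C/k\ge1/a$, and (14) gives (15). So assume $\Lambda<k$.

For $j\le k$, let $P_j$ be the point mass at $(j-1)/k$. Let the remaining forecasts be the point mass at 1. Let $F$ give mass $1/(2k)$ to each of the first $k$ points and mass $1/2$ to 1. With $V_j=w_1+\dots+w_j$,
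$$\|\bar P_\omega-F\|^2=\frac1k\sum_{j\le k}\Big(V_j-\frac j{2k}\Big)^2\ge\frac1{4k}\sum_{j\le k}\Big(w_j-\frac1{2k}\Big)^2.$$
On $B(1/(12k))$, at least $k/2$ of the first $k$ weights are therefore at least $1/(4k)$. A product of $j$ distinct weights has prior mean
$$\frac{a^j}{\Lambda(\Lambda+1)\cdots(\Lambda+j-1)}\le\frac{a^{j-1}}{(j-1)!}.$$
A union bound and Markov's inequality give
$$\pi(B(1/(12k)))\le2^k(4k)^{k/2}\frac{a^{k/2-1}}{(k/2-1)!}\le K^ka^{k/2-1}.\tag{16}$$

For the larger ball, use the gamma variables $g_1,\dots,g_k$, and let $g_0$ be the sum of the others. Impose the following conditions.

- If $8\nmid j$, require $g_j\le1$. This has probability at least $1-a\ge1/2$.
- If $8\mid j$, require $g_1+\dots+g_j\in[j,j+1]$. Given the conditions on earlier variables, this places $g_j$ in a unit subinterval of $[0,9]$. Its conditional probability is at least $ae^{-9}/9$.
- Require $g_0\in[k,k+1]$. The shape $a'$ of $g_0$ lies in $[a,k]$ and $\Gamma(a'+1)\le k^{a'}$, so this has probability at least $ae^{-k-1}/(k+1)$.

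Under these conditions $|g_1+\dots+g_j-j|\le8$ for all $j\le k$, and the total lies in $[2k,2k+2]$. Thus $|V_j-j/(2k)|\le5/k$, and
$$\pi(B(5/k))\ge K^{-k}a^{k/8+1}.\tag{17}$$
As $k\ge8$, the ratio of the masses in (16) and (17) is at most $K^ka^{k/8}$. This is at most $a^{k/16}\le e^{-1}$ when $a_0$ is small enough. Lemma 2 gives (15).

**Step 4: the term $\Theta_3$.** Suppose $a<1$ and $d=C-1\ge2$. Fix $0<\tau\le1$ and put $\gamma=\tau/d\le1/2$. We construct forecasts for which
$$\pi(B(\gamma/2))\le e^{K_1C\ell}I(\tau)^{-1}\pi(B(2\gamma)),\tag{18}$$
with a universal $K_1\ge1$.

For $j\le d$, let $P_j$ have mass $1/2$ at $-1+j/d$ and mass $1/2$ at 1. Let $F$ be their average. Obtain $P_C$ from $F$ by moving the atom at 1 to $1-4\gamma^2$.

Under the prior, $r=1-w_C$ is Beta$(da,a)$. The vector $u=(w_1,\dots,w_d)/r$ is symmetric Dirichlet with parameter $a$ and is independent of $r$. Direct integration gives
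$$\|\bar P_\omega-F\|^2=r^2Q(u)+\gamma^2(1-r)^2,\qquad Q(u)=\frac1{4d}\sum_{j<d}\Big(u_1+\dots+u_j-\frac jd\Big)^2.$$
Let $\phi(t)=\Pr\{Q(u)\le t^2/d^2\}$. Since $r\ge1/2$ on $B(\gamma/2)$,
$$\pi(B(\gamma/2))\le\phi(\tau),\qquad\pi(B(2\gamma))\ge E\phi(\tau/r).\tag{19}$$

Put $v_j=du_j$. Any $d-1$ of these variables have density $\kappa\prod_{j\le d}v_j^{a-1}$, for one constant $\kappa$. Let $0<t\le1$.

To bound $\phi(t)$ below, note that $\prod_jv_j\le1$, so the density is at least $\kappa$. The region where $|v_1+\dots+v_j-j|\le t/4$ for all $j<d$ lies in the support and has volume $(t/2)^{d-1}$. On it $Q\le t^2/d^2$. Hence
$$\phi(t)\ge\kappa(t/2)^{d-1}.\tag{20}$$

To bound $\phi(t)$ above, note that $Q\le t^2/d^2$ implies $\sum_j(v_j-1)^2\le16dt^2$. Some $v_j$ is at least 1, and its factor in the density is then at most 1. Summing over that index and integrating the other coordinates gives
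$$\phi(t)\le\kappa\,d\,e^{16d}\Big(\int_0^\infty v^{a-1}e^{-(v-1)^2/t^2}dv\Big)^{d-1}\le\kappa(K/a)^dt^{d-1}.\tag{21}$$
Here the integral was split at $1/2$, which bounds it by $a^{-1}e^{-1/(4t^2)}+4t\le Kt/a$.

The normalizing integral of the Beta$(da,a)$ law is at most that of Beta$(a,a)$, which is at most $2/a$. So the density of $r$ is at least $(a/2)r^{da-1}$. Since $p=d(1-a)$,
$$E\max(r,\tau)^{1-d}\ge\frac a2\Big(\frac{\tau^{1-p}}{da}+\int_\tau^1r^{-p}dr\Big)\ge\frac a{2d}I(\tau).$$
By (20), $E\phi(\tau/r)\ge\kappa(\tau/2)^{d-1}aI(\tau)/(2d)$. Together with (19) and (21), this proves (18).

Now write $\Theta=\Theta_3$, for arbitrary $a$ and $C$. If $\Theta\le4K_1C\ell$, then (3) shows that $\Theta\lesssim x\ell$, so (15) already covers this term.

Otherwise $a<1$ and $\delta^2=C^3/\beta<1$. Also $C\ge3$, because $I\le1/a$ when $C=2$. Take $\tau^2=\delta^2\Theta/C$. Then $\tau\ge\delta$, and $\tau^2\le\delta^2\log(1/\delta)\le1$ by (3). Since $I(\tau)\ge(\delta/\tau)^pI(\delta)$,
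$$\log I(\tau)\ge\Theta-\tfrac C2\log(\Theta/C)\ge\Theta/2.$$
By (18), lemma 2 applies with $A=\Theta/4$ and $\varepsilon^2=\tau^2/(4d^2)\ge\Theta/(4\beta)$. Hence $R_n\gtrsim\Theta/\beta$.

This bound, with (12), (13) and (15), proves the lower bound in (4).

For the consistency criterion, necessity follows from (13). For sufficiency, (3) gives
$$D_q/\beta\le\Lambda/\beta+2(\ell/\beta)^{1-1/q},\tag{22}$$
which tends to zero if $\Lambda+\ell=o(\beta)$. ∎

### A.5 Proof of theorem 2

Let $\ell_*=\log(e+C/\beta^{1/3})$. For the upper bound we apply theorem 1 to the stated prior.

- If $C\le\beta^{1/3}$, then $a=1$ and $D_3\lesssim C$. Here $C/\beta\le(\ell_*/\beta)^{2/3}$.
- If $C>\beta^{1/3}$, then $\Lambda=\beta^{1/3}$, $\ell=\ell_*$ and $\Theta_3=0$. Hence $D_3/\beta\le2(\ell_*/\beta)^{2/3}\lesssim C/\beta$.

For the lower bound, fix any prior. In the two-point family, the balls $B(1/5)$ for $\vartheta=0,\frac12,1$ are disjoint. One of them has prior mass at most $1/3$, so lemma 2 gives $R_n\gtrsim\min(1,1/\beta)$. With (12), this suffices if $C<J_0$ or $\beta<1$.

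Otherwise take
$$k=\max\big\{1,\lfloor\min(C/J_0,(\beta/\ell_*)^{1/3})\rfloor\big\}.$$
Then $\lfloor C/k\rfloor\ge J_0$ and $k\le\beta^{1/3}$, so $\log\lfloor C/k\rfloor\gtrsim\ell_*$. By (14),
$$R_n\gtrsim\min(k^{-2},k\ell_*/\beta)\gtrsim\min\{1,C/\beta,(\ell_*/\beta)^{2/3}\}.$$
Combining this with (12) completes the proof. ∎

### A.6 Proof of theorem 3

*Upper bound.* By (11) with $q=2$, it remains to bound $EW$. Let $f_{t,c}$ be the $t$th coordinate of $f_c$, and define vectors in $\mathbb R^C$ by
$$\zeta_{t,c}=\int f_{t,c}\,(\mathbf 1_{[Y_t,\infty)}-F_t),\qquad S_t=\sum_{i\le t}\nu_i\zeta_i.$$
The $\zeta_{t,c}$ are martingale differences bounded by 1, and $\sum_t\nu_t^2\le\max_t\nu_t=1/N$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$EW\le8E\|S_n\|_\infty\le8\sqrt{2\log(2C)/N}.$$

For the second bound we use the determinant argument of Lai and Wei (1982). Let $H_t$ be the Gram matrix of $f_{t,1},\dots,f_{t,C}$. It is predictable and has trace at most $C$. By Cauchy–Schwarz and $\int F_t(1-F_t)\le1$, we have $E(\zeta_t\zeta_t^\top\mid\mathcal A_{t-1})\preceq H_t$.

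Put $V_t=N^{-1}\mathrm{Id}+\sum_{i\le t}\nu_iH_i$. Then
$$\begin{aligned}E(S_t^\top V_t^{-1}S_t\mid\mathcal A_{t-1})-S_{t-1}^\top V_{t-1}^{-1}S_{t-1}&\le N^{-1}\operatorname{tr}\{V_t^{-1}(V_t-V_{t-1})\}\\&\le N^{-1}\log(\det V_t/\det V_{t-1}).\end{aligned}$$
Summing over $t$ and using $\operatorname{tr}(NV_n)\le C(1+N)$ gives
$$ES_n^\top V_n^{-1}S_n\le C\log(1+N)/N.$$
The simplex has squared Euclidean diameter 2, so $W\le4S_n^\top V_n^{-1}S_n+2/N$. This proves the stated bound. Sufficiency of the two conditions follows from (22).

*Necessity.* Suppose $(\log C)/N$ is bounded away from zero along a subsequence. Divide the last $\lceil N\rceil$ times into $k=\min(\lfloor\log_2C\rfloor,\lceil N\rceil)$ blocks of nearly equal length. These lengths are bounded along the subsequence, say by $L$.

The blocks have total $\nu$-weight at least $1-e^{-1}$. This is clear if $\alpha=1$. Otherwise let $x=(1-\alpha)N\in(0,1]$. The weight is then
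$$\frac{1-\alpha^{\lceil N\rceil}}x\ge\frac{1-e^{-x}}x\ge1-e^{-1}.$$

For each $\sigma\in\{-1,1\}^k$, include a forecaster whose forecasts are supported on $\{0,1\}$. It gives 0 the probability $1/2+\sigma_i/4$ in block $i$, and $1/2$ at earlier times. Repeat forecasters to bring their number to $C$.

Draw $\sigma$ uniformly and generate independent observations from forecaster $\sigma$. For each $\sigma$,
$$\Delta^*(\omega)=\sum_t\nu_t\{\bar P_{t,\omega}(0)-F_t(0)\}^2.$$
Given all the data, each value of $\sigma_i$ has probability at least $1/(1+3^L)$. A draw from the SGP is conditionally independent of $\sigma$. So at each time in the blocks, the expected squared error is at least the expected conditional variance of $\sigma_i/4$. This is bounded below in terms of $L$ alone, and hence $R_n^{\rm dyn}\not\to0$.

Thus $R_n^{\rm dyn}\to0$ forces $\log C=o(N)$, and in particular $N\to\infty$. The dynamic form of (13) then forces $\Lambda+\ell=o(\eta N)$. ∎
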